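# Self-Consistent Meritocratic Fairness via On-Policy Shapley Values in Budgeted Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that selects arms in proportion to their Shapley values changes the teams in which those values are measured. We ask whether this feedback loop has a well-defined outcome, and call a policy *self-consistent* if it is meritocratically fair for the merits it generates itself. Under independent selection, every monotone submodular game has exactly one such policy, and repeated re-evaluation converges to it from any start. The policy solves a hidden concave program and earns at least half the reward of any policy that is no more concentrated. We then determine exactly which semivalues and selection exponents guarantee uniqueness. Every other rule can sustain unequal treatment of two interchangeable groups. In particular, the Shapley value is the only self-dual semivalue for which proportional selection is safe. Finally, we give a lottery over teams of exactly $K$ arms whose self-consistent policy is also unique. It can be learned from full-bandit feedback in polynomial time with $O(\sqrt T)$ fairness regret, without forced exploration or importance weights.

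## 1 Introduction

In a budgeted combinatorial bandit with full-bandit feedback, a learner selects at most $K$ of $M$ arms and sees one noisy reward for the whole team. Meritocratic fairness [2] asks that selection probabilities be proportional to merit. It therefore needs a way to attribute a team's reward to its members.

Sharma, Jain, and Dhamal [1] use the $K$-Shapley value, which is an arm's expected Shapley value in a *uniformly random* team of size $K$. They point out that a fair learner does not field uniformly random teams, so its observations are biased for this target. Their algorithm removes the bias by importance weighting and uniform mixing, and has $\tilde O(T^{2/3})$ fairness regret. Their ablation without the weights, NoIW, misses the target in experiments.

The uncorrected average is meaningful in its own right. It measures what an arm contributes to the teams that are actually formed, and it divides the reward that is actually earned. It is also the statistic used for Shapley-based client selection in federated learning [5], [6]. But it makes fairness circular, since the policy determines the merits and the merits determine the policy. If one group is selected more often, its substitutes look redundant and are selected less, which makes the first group look better still. An arbitrary initial bias might then be certified as fair by the data it produces.

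We determine when this can happen. Our contributions are:

- For monotone submodular games, Shapley-proportional independent selection has a unique, globally attracting self-consistent policy. This policy has a concave variational description and a reward guarantee (Theorem 1).
- We give a necessary and sufficient condition for uniqueness over all semivalues and power selection rules (Theorem 2). Shapley-proportional selection lies exactly on the boundary, which yields a new characterization of the Shapley value (Corollary 1).
- We prove uniqueness under a hard budget, with $V$ defined only on feasible teams (Theorem 3). We learn that policy with $O(\sqrt T)$ fairness regret (Theorem 4).

Our benchmark differs from the $K$-Shapley policy, so Theorem 4 does not conflict with the $\Omega(T^{2/3})$ lower bound of [1].

## 2 Related Work

**Meritocratic fairness in bandits.** Merit-proportional exposure was studied for single plays in [2], for semi-bandit feedback in [3], and for full-bandit feedback in [1]. In all three, merit does not depend on the deployed policy. We take the feedback model, the regret measure, and the use of prefix queries from [1].

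**Shapley-based selection.** The federated Shapley value is computed within each selected team [4]. Such scores have been fed into softmax [5] and greedy [6] selection rules. Fan et al. [7] observed that random participation can give identical clients different values. The disparity in Theorem 2 is of another kind, since it persists with exact expectations. Han et al. [8] compare semivalues on submodular games by their robustness to replication.

**Potentials and fixed points.** We use Owen's integral formula [9], the Hart–Mas-Colell potential [10], and the representation of semivalues in [11]. The closest solution concept we know is the proper Shapley value of Vorob'ev and Liapunov (see [12]). It is a fixed point in the bargaining weights of the grand coalition, whereas ours is a fixed point in the probabilities of participation. Self-consistency also resembles performative stability [13], where convergence is proved by assuming that the feedback is weak. We need no such assumption. Our metric arguments follow power control [14] and nonlinear Perron–Frobenius theory [15]. Our lottery is close to sequential Poisson sampling [17], and square-root damping is familiar from matrix scaling [18].

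## 3 Preliminaries and Problem Statement

Let $1\le K<M$. A *game* is a monotone submodular function $V$ on subsets of $[M]$, with values in $[0,1]$ and $V(\emptyset)=0$. Thus $\Delta_i(R)=V(R\cup\{i\})-V(R)$ is nonnegative and nonincreasing in $R$. We assume $v_i:=V(\{i\})>0$, since any other arm is null and can be deleted. Querying $S$ returns an independent reward in $[0,1]$ with mean $V(S)$.

For $0<\Lambda<M$, let $\mathcal S_{M,\Lambda}=\{x\in[0,1]^M:\sum_i x_i=\Lambda\}$. For a positive vector $y$, let $C_\Lambda(y)$ be the unique point of $\mathcal S_{M,\Lambda}$ of the form $(\min\{1,cy_i\})_i$. We compare positive vectors by Hilbert's projective metric
$$d(x,y)=\max_i\log\frac{x_i}{y_i}-\min_i\log\frac{x_i}{y_i}.$$

### 3.1 On-Policy Shapley Value

Let $\psi_i(S)$ be the Shapley value of $i$ within the team $S$. It is the mean of $\Delta_i(R)$, where $R$ is the set preceding $i$ in a uniformly random ordering of $S$. For a random team $S$, define the exposure and the *on-policy merit* of arm $i$ by
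$$\pi_i=\Pr(i\in S),\qquad \phi_i=\mathbb E[\psi_i(S)\mid i\in S].$$
Efficiency within each team gives
$$\sum_i\pi_i\phi_i=\mathbb E\,V(S).\tag{1}$$
For a uniform $K$-set, $\phi_i$ is the $K$-Shapley value and (1) is the $K$-efficiency axiom of [1].

### 3.2 Self-Consistent Fairness

**Definition 1.** A policy is *self-consistent with cap* $\bar\pi$ if there is $c>0$ with $\pi_i=\min\{\bar\pi,c\phi_i\}$ for all $i$.

When the cap does not bind, exposure is exactly proportional to on-policy merit.

We begin with *independent selection*, in which arm $i$ joins the team independently with probability $x_i$, for some $x\in\mathcal S_{M,K}$. Here $\pi=x$, the cap is $1$, and the budget holds in expectation. Let $F(x)=\mathbb E\,V(S)$. Ordering the team by independent uniform arrival times shows that
$$\phi_i(x)=\int_0^1\partial_iF(tx)\,dt=\partial_i\Psi(x),\qquad \Psi(x):=\int_0^1\frac{F(tx)}{t}\,dt.\tag{2}$$
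The function $\Psi$ is the multilinear extension of the Hart–Mas-Colell potential.

**Theorem 1.** *For every game and budget, independent selection has the following properties.*

*(a) There is exactly one self-consistent policy $x^*$. The iteration $x\leftarrow C_K(\phi(x))$ converges to it from every start.*

*(b) The function $z\mapsto\Psi(\sqrt{z_1},\dots,\sqrt{z_M})$ is concave on $[0,1]^M$. The policy $x^*$ maximizes $\Psi(x)-\|x\|_2^2/(2c)$ over $[0,1]^M$, with $c$ as in Definition 1.*

*(c) Every random team $S'$ with marginal vector $y$ satisfies*
$$\mathbb E\,V(S')\le\Big(1+\frac{\|y\|_2}{\|x^*\|_2}\Big)F(x^*).$$

*Proof sketch.* By submodularity, an arm's merit falls when other arms gain exposure. By monotonicity and (2), multiplying their exposures by $b\ge1$ lowers it by a factor of at most $b$. So the loop cannot amplify a bias. In differential form, the same facts make the Hessian in (b) a negative sum of squares. The full proof is in Appendix A.

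The choice of merit can matter greatly. Appendix E gives a game in which the self-consistent policy earns at least $K/9$ times the reward of the $K$-Shapley policy. It also shows that (a) fails without submodularity.

### 3.3 A Sharp Threshold for Uniqueness

A *semivalue* is specified by a probability measure $\mu$ on $[0,1]$ [11]. It credits $i\in S$ with the mean of $\Delta_i(R)$, where $t\sim\mu$ and $R$ keeps each teammate independently with probability $t$. Lebesgue measure gives the Shapley value. Point masses at $1/2$ and $1$ give the Banzhaf and leave-one-out values. Under independent selection, the on-policy merit is $\phi_i^\mu(x)=\int\partial_iF(tx)\,d\mu(t)$.

For $\alpha>0$, the *rule* $(\mu,\alpha)$ replaces $\phi_i$ by $(\phi_i^\mu)^\alpha$ in Definition 1. Call a game *transitive* if its symmetries can carry any arm to any other.

**Theorem 2.** *Let $H(t)=\mu([0,t])$. Under independent selection, the following are equivalent.*

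1. *$H(t)^\alpha/t$ is nonincreasing on $(0,1]$.*
2. *Every game and budget has exactly one self-consistent policy.*
3. *In every transitive game, every self-consistent policy is uniform.*

*If these conditions fail, there is a transitive game with two groups of arms in which exposure is exactly proportional to $(\phi^\mu)^\alpha$, yet one group receives strictly more. The same failure occurs under the hard-budget lottery of Section 4.*

*Proof sketch.* Condition 1 is what the scaling argument of Theorem 1 requires. If it fails, it fails on some window of values of $t$. We construct two groups that substitute for each other precisely on that window, so that a small imbalance is amplified. The full proof is in Appendix B.

A semivalue is *self-dual* if $\mu$ is invariant under $t\mapsto1-t$. Such a value weighs each coalition of teammates and its complement equally.

**Corollary 1.** *Among self-dual semivalues and exponents $\alpha\ge1$, the only rule that always has a unique self-consistent policy is the Shapley value with $\alpha=1$. The Banzhaf and leave-one-out values fail for every $\alpha>0$.*

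*Proof.* Condition 1 gives $H(t)\ge t^{1/\alpha}$, which excludes both point masses. Self-duality gives $\int_0^1H=1/2$. For $\alpha\ge1$, these force $\alpha=1$ and $H(t)=t$. That rule satisfies condition 1. ∎

## 4 Proposed Approach

From now on, every team has exactly $K$ arms, and $V$ need only be defined on sets of size at most $K$. Fix $\epsilon>0$ and $\kappa\in[0,1/2]$ such that
$$\psi_i(S)\ge\epsilon\quad(|S|=K,\ i\in S),\qquad \Delta_i(R)\ge\kappa v_i\quad(|R|<K,\ i\notin R).$$
These conditions exclude no game, because $\epsilon=\min_iv_i/K$ and $\kappa=0$ always work. Set
$$L=\log\frac{72M^3}{\epsilon},\qquad \gamma=\frac\kappa2+\frac{\epsilon}{6M}.$$
We assume there are enough arms to fix a number $\Lambda$ with
$$K+\sqrt{2KL}+2L\le\Lambda\le M-2.$$

### 4.1 The Overbooked Lottery

For positive $x\in\mathcal S_{M,\Lambda}$, $\mathrm{Lottery}(x)$ forms a pool $Q$ by including each arm $i$ independently with probability $x_i$. It redraws the pool if $|Q|<K$, and then returns a uniform $K$-subset of $Q$.

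Write $\pi(x)$ and $\phi(x)$ for the resulting exposures and merits. For constant $x$, the merits are the $K$-Shapley values. The cap is the exposure of an arm that always enters the pool:
$$\bar\pi(x)=\mathbb E\big[K/|Q|\ \big|\ |Q|\ge K\big].$$
Define
$$U(x)=C_\Lambda\Big(\big(x_i\sqrt{\phi_i(x)/\pi_i(x)}\big)_i\Big),\qquad \mathcal X=\Big\{x\in\mathcal S_{M,\Lambda}:\max_ix_i\le\frac2\epsilon\min_ix_i\Big\}.$$

**Theorem 3.** *For every game, the following hold.*

*(a) $U$ maps $\mathcal X$ into itself, and $d(U(x),U(x'))\le(1-\gamma)\,d(x,x')$ on $\mathcal X$.*

*(b) The fixed point $x^*$ of $U$ is the only positive vector in $\mathcal S_{M,\Lambda}$ whose lottery is self-consistent. Its cap is at least $K/(\Lambda+1)$.*

*(c) Let $S\sim\mathrm{Lottery}(x^*)$ and $\pi^*=\pi(x^*)$. If $V$ extends to a monotone submodular function on all subsets, then every random team $S'$ with marginals $y$ satisfies*
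$$\mathbb E\,V(S')\le\Big(1+\frac1M\Big)\Big(\frac{\Lambda+1}{K}+\frac{\|y\|_2}{\|\pi^*\|_2}\Big)\mathbb E\,V(S).$$

By (b), exposure is exactly proportional to merit whenever no arm holds more than a $1/(\Lambda+1)$ share of the total merit. A share of at most $1/K$ is necessary for any policy to be exactly proportional, and is assumed in [1]. With the smallest allowed $\Lambda$, the ratio of the two thresholds tends to one as $K/L\to\infty$.

*Proof sketch.* The credit that an arm earns per entry into the pool obeys the scaling law of Theorem 1. The new difficulty is that its chance of surviving the cut also depends on $x$. An exact formula for the ratio of two survival probabilities shows that this dependence is stabilizing. It supplies the gap $\gamma$ even when $\kappa=0$. The full proof is in Appendix C.

### 4.2 SC-Fair: Self-Consistent Fair Learning

**Algorithm 1 (SC-Fair).** Start from $x^0=(\Lambda/M,\dots,\Lambda/M)$. In phase $m=0,1,2,\dots$:

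1. Draw $n_m=\lceil(1+\gamma)^m\rceil$ independent teams from $\mathrm{Lottery}(x^m)$.
2. Order each team uniformly at random and query its $K$ prefixes. Credit each member with the change in observed reward when it was added, taking the empty prefix to have reward $0$.
3. Let $\hat\phi_i$ be the plain average of arm $i$'s credits in this phase, clipped to $[\epsilon,1]$. Use $\epsilon$ if there are none.
4. Set $x^{m+1}=C_\Lambda\big((x_i^m\sqrt{\hat\phi_i/\pi_i(x^m)})_i\big)$.

The exposures in step 4 depend only on the laws of the counts $|Q\setminus\{i\}|$. Dynamic programming computes them in $O(M^3)$ operations per phase. The algorithm never needs the probability of a team.

We use the query-normalized regret of [1] with benchmark $\pi^*$. Suppose that query $t$ has size $r_t$, and has marginals $\pi_t^{(r_t)}$ given that size and the history at the last policy update. Then
$$\mathrm{FR}_T=\mathbb E\sum_{t=1}^T\Big\|\frac K{r_t}\pi_t^{(r_t)}-\pi^*\Big\|_1.$$

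**Theorem 4.** *For every game and every $T$, SC-Fair satisfies*
$$\mathrm{FR}_T=O\!\left(\frac{K\sqrt{MT\log M}}{(\epsilon\gamma)^{3/2}}\right).$$
*In particular, $\mathrm{FR}_T=O(KM^2\epsilon^{-3}\sqrt{T\log M})$ with no assumption on $\kappa$. For fixed $M$, $K$, $\Lambda$ and $\epsilon\le1/(2K)$, every learner has worst-case regret $\Omega(\sqrt T)$.*

*Proof sketch.* Each phase applies a noisy version of $U$. The phase lengths grow slowly enough for the contraction to keep pace with the shrinking noise. The full proof is in Appendix D.

## 5 Conclusion

Measuring merit in the deployed teams makes fairness circular, but under diminishing returns Shapley-proportional selection resolves the circularity uniquely. The guarantee is sharp: it fails for any larger exponent and for any other self-dual semivalue. Under a hard budget, the resulting policy can be learned at the optimal rate in $T$.

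On-policy merit depends on the joint law of the team, and our hard-budget results concern the overbooked lottery. Its cap is restrictive when $K$ is much smaller than $L$. We leave open uniqueness for the maximum-entropy design used in [1], convergence of NoIW's particular averaging schedule, and the best dependence of the regret on $M$ and $\epsilon$.

## Appendix A. Proof of Theorem 1

### A.1 Two Lemmas

**Lemma 1.** *For positive $y,y'$, we have $d(C_\Lambda(y),C_\Lambda(y'))\le d(y,y')$. In particular, $d(C_\Lambda(y),\mathbf 1)\le d(y,\mathbf 1)$.*

*Proof.* Let $x,x'$ be the two images, with scaling constants $c,c'$. The ratio $x_i/x_i'$ lies between $1$ and $r_i=cy_i/(c'y_i')$. If $x\ne x'$, their equal sums force some ratio above $1$ and some ratio below $1$. The largest ratio is therefore at most $\max_ir_i$, and the smallest is at least $\min_ir_i$. ∎

Call a set function $g$ *admissible* if it is nonnegative and nonincreasing, with $g(\emptyset)>0$. Let $\bar g$ be its multilinear extension, and put $I_g(x)=\int_0^1\bar g(tx)\,dt$. Under independent selection, $\phi_i=I_{\Delta_i}$.

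Call a positive smooth function $f$ *inelastic* if the numbers $-x_j\partial_jf/f$ are nonnegative and sum to at most $1$.

**Lemma 2.** *For admissible $g$, the function $I_g$ is inelastic. Moreover, for $0<s\le1$,*
$$s\,I_g(sx)=\int_0^s\bar g(tx)\,dt,\qquad -\sum_jx_j\partial_jI_g(x)=I_g(x)-\bar g(x).\tag{3}$$

*Proof.* The extension $\bar g$ is nonnegative and nonincreasing in each coordinate, and $\bar g(tx)>0$ for $t<1$. Hence $I_g$ is positive and nonincreasing. The first identity is a change of variables, and the second is its derivative at $s=1$. ∎

### A.2 Uniqueness and Convergence

We have $v_i/M\le\phi_i(x)\le v_i$. By Lemma 1, the map $x\mapsto C_K(\phi(x))$ sends $\mathcal S_{M,K}$ into a compact subset of positive vectors. On this subset, $d$ is a metric that induces the usual topology.

Take $x\ne y$ in the subset. Let $a<1<b$ be the smallest and largest of the ratios $x_i/y_i$. Since $x\ge ay$ and $\partial_iF(ty)>0$ for $t<1$, identity (3) gives
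$$\phi_i(x)\le\phi_i(ay)<\phi_i(y)/a.\tag{4}$$
Exchanging $x$ and $y$ gives $\phi_i(y)<b\,\phi_i(x)$. Thus $d(\phi(x),\phi(y))<\log(b/a)=d(x,y)$. By Lemma 1, our map strictly decreases distances.

Edelstein's theorem [16] states that such a self-map of a compact metric space has a unique fixed point, which attracts every orbit. The fixed points are exactly the self-consistent policies. This proves (a).

### A.3 Concavity

Let $z$ move along a line in $(0,1]^M$, and put $x_i=\sqrt{z_i}$ and $\xi_i=\dot x_i/x_i$. Then $\ddot x_i=-x_i\xi_i^2$.

The numbers $w_{ij}=-x_ix_j\partial_i\partial_j\Psi(x)$ are symmetric and nonnegative, and $w_{ii}=0$. By (3), $\sum_jw_{ij}=x_i(\phi_i-\partial_iF)$. The second derivative of $\Psi$ along the line is therefore
$$-\sum_{i,j}w_{ij}\xi_i\xi_j-\sum_ix_i\phi_i\xi_i^2=-\sum_{i<j}w_{ij}(\xi_i+\xi_j)^2-\sum_ix_i\,\partial_iF(x)\,\xi_i^2\le0.$$
Concavity extends to the closed cube by continuity.

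Now consider the concave function $\Psi(\sqrt z)-\sum_iz_i/(2c)$. At $z_i=(x_i^*)^2$, its $i$th partial derivative is $\phi_i/(2x_i^*)-1/(2c)$. This is zero if $x_i^*<1$ and nonnegative if $x_i^*=1$. That point is thus a global maximizer, which proves (b).

### A.4 Reward

Draw $S$ by independent selection from any $x$, independently of $S'$. Monotonicity and submodularity give $V(S')\le V(S)+\sum_{i\in S'\setminus S}\Delta_i(S)$. Hence
$$\mathbb E\,V(S')\le F(x)+\sum_iy_i(1-x_i)\,\partial_iF(x).\tag{5}$$
Take $x=x^*$. Terms with $x_i^*=1$ vanish, and the others have $\partial_iF\le\phi_i=x_i^*/c$. So the sum is at most $\|y\|_2\|x^*\|_2/c$. By (1), $F(x^*)\ge\|x^*\|_2^2/c$. This proves (c). ∎

## Appendix B. Proof of Theorem 2

Extend $H$ by $H(t)=1$ for $t>1$.

### B.1 Sufficiency

Assume condition 1, so that $H(u)^\alpha\ge u$ on $(0,1]$. Then $v_i\ge\phi_i^\mu\ge v_i\int(1-t)^{M-1}d\mu(t)>0$, which gives compactness as in A.2.

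Fix $y$ and let $h(t)=\partial_iF(ty)$. This polynomial is nonincreasing and nonnegative on $[0,1]$, with $h(0)>0$. For $0<a\le1$, Fubini's theorem gives
$$\phi_i^\mu(ay)=h(1)+\int_0^1(-h'(u))\,H(u/a)\,du.$$
Let $a<1$. Condition 1 gives $H(u/a)\le a^{-1/\alpha}H(u)$ on $(0,1]$, and the inequality is strict for $u>a$. Either $h$ is a positive constant, or $-h'>0$ almost everywhere. In both cases $\phi_i^\mu(ay)^\alpha<\phi_i^\mu(y)^\alpha/a$.

This is (4) for the vector $(\phi^\mu)^\alpha$, so the argument of A.2 proves condition 2. A unique policy is invariant under every symmetry of the game, so condition 2 implies condition 3.

### B.2 Necessity

Assume that condition 1 fails.

**Choosing a window.** There are $0<s_0<s_1$, neither an atom of $\mu$, such that
$$\alpha\int_{s_0}^{s_1}t\,d\mu(t)>\int_{s_0}^{s_1}H(t)\,dt.\tag{6}$$
Otherwise $\alpha t\,d\mu\le H\,dt$ as measures on $(0,\infty)$. Then $H$ would be locally Lipschitz there, with $\alpha tH'\le H$ almost everywhere. This would make $t^{-1/\alpha}H(t)$ nonincreasing, which is condition 1.

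**A continuous game.** Let $w=s_1-s_0$. Let $\ell$ equal $1$ on $[0,s_0]$, equal $0$ on $[s_1,\infty)$, and be linear in between. Define the symmetric function
$$f(a,b)=\min\{a,s_0\}+\min\{b,s_0\}+w\big(1-\ell(a)\ell(b)\big).$$
Its right derivative in $a$ is
$$D(a,b)=\begin{cases}1,&a<s_0,\\ \ell(b),&s_0\le a<s_1,\\ 0,&a\ge s_1.\end{cases}$$
This is nonnegative and nonincreasing in both arguments. Put
$$A(\delta)=\int D\big((1+\delta)t,(1-\delta)t\big)\,d\mu(t).$$

The integrand differs from $\ell((1-\delta)t)$ by at most $2|\delta|/w$. It differs only when $s_0$ or $s_1$ lies between $(1-\delta)t$ and $(1+\delta)t$, and the $\mu$-measure of such $t$ tends to $0$ with $\delta$. Also $\int\ell\,d\mu=\frac1w\int_{s_0}^{s_1}H$. By dominated convergence,
$$A(\delta)=\frac1w\int_{s_0}^{s_1}H(t)\,dt+\frac\delta w\int_{s_0}^{s_1}t\,d\mu(t)+o(\delta).$$
By (6), $A(0)>0$ and $\alpha A'(0)>A(0)$. Hence every sufficiently small $\delta_0>0$ satisfies
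$$(1-\delta_0)A(\delta_0)^\alpha>(1+\delta_0)A(-\delta_0)^\alpha.\tag{7}$$
Fix such a $\delta_0$ for which none of the four points $s_j/(1\pm\delta_0)$ is an atom of $\mu$.

**A finite game.** Take two groups $G_1,G_2$ of $2K$ arms each, and set
$$V(S)=f\Big(\frac{2|S\cap G_1|}{K},\frac{2|S\cap G_2|}{K}\Big).$$
We omit the constant factor that scales $V$ into $[0,1]$. The marginal contribution of an arm has the form $\int_a^{a+2/K}D(u,b)\,du$, where $a$ and $b$ are the scaled counts of its own group and the other group. So $V$ is monotone, submodular, and transitive.

Under independent selection, give the two groups probabilities $(1\pm\delta)/4$. Under the lottery, give them pool probabilities $(1\pm\delta)/2$, so that $\Lambda=2K$. In either case, let $\pi_1,\pi_2$ and $\phi_1,\phi_2$ be the per-arm exposures and $\mu$-merits of the groups. The function
$$E(\delta)=\pi_2\phi_1^\alpha-\pi_1\phi_2^\alpha$$
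is continuous on $[\delta_0,1)$.

At $\delta=\delta_0$, let $K\to\infty$. The law of large numbers and bounded convergence give
$$\pi_{1},\pi_2\to\frac{1\pm\delta_0}4,\qquad \frac K2\phi_1\to A(\delta_0),\qquad\frac K2\phi_2\to A(-\delta_0).$$
By (7), we can fix $K>2/s_0$ with $E(\delta_0)>0$.

Now let $\delta\to1$. Then $\pi_2\to0$ and $\pi_1\to1/2$. With probability tending to one, a selected arm of $G_2$ has no teammate from its own group, in which case its credit is $2/K$. Hence $E(\delta)<0$ near $1$.

It follows that $E(\delta)=0$ for some $\delta\in(\delta_0,1)$. At this point, exposure is proportional to $(\phi^\mu)^\alpha$ and $\pi_1>\pi_2$. So condition 3 fails, and the final assertion holds for both designs. ∎

## Appendix C. Proof of Theorem 3

### C.1 Formulas for the Lottery

In this appendix, $Q$ is the pool before any redraw. Put $Q_i=Q\setminus\{i\}$, $Z=\Pr(|Q|\ge K)$, and $p=\epsilon/(72M^3)$. The Chernoff bound and the choice of $\Lambda$ give
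$$\Pr(|Q_i|\le K-1)\le\Pr(|Q|\le K)\le e^{-(\Lambda-K)^2/(2\Lambda)}\le p.\tag{8}$$
Also $\Lambda\ge5$.

Let $g$ be admissible on the subsets of $[M]\setminus\{i\}$. Then $I_g(\mathbf 1_R)$ is the mean of $g$ on the predecessors of $i$ in a random ordering of $R\cup\{i\}$. It lies in $[g(\emptyset)/M,\,g(\emptyset)]$. By multilinearity, $I_g(x)=\mathbb E\,I_g(\mathbf 1_{Q_i})$. Define the truncation
$$\hat I_g(x)=\mathbb E\big[I_g(\mathbf 1_{Q_i})\,\mathbb 1\{|Q_i|\ge K-1\}\big].$$

We use two admissible functions:
$$g^0(R)=K\,\mathbb 1\{R=\emptyset\},\qquad g_i(R)=\begin{cases}\Delta_i(R)-\kappa v_i,&|R|<K,\\0,&|R|\ge K.\end{cases}$$
Put $a_i=I_{g^0}$ and $b_i=I_{\kappa v_ig^0+g_i}=\kappa v_ia_i+I_{g_i}$. Write $\hat a_i,\hat b_i$ for their truncations.

Generate the team as the first $K$ arms in a random ordering of the pool. Suppose the pool is $R\cup\{i\}$ with $|R|\ge K-1$. Then $a_i(\mathbf 1_R)=K/(|R|+1)$ is the probability that $i$ is selected. Likewise, $b_i(\mathbf 1_R)$ is the expected credit of $i$, counted as zero when $i$ is not selected. Therefore
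$$\pi_i=\frac{x_i\hat a_i}Z,\qquad\phi_i=\frac{\hat b_i}{\hat a_i},\qquad Y_i:=x_i\sqrt{\frac{\phi_i}{\pi_i}}=\sqrt Z\,\frac{\sqrt{x_i\hat b_i}}{\hat a_i}.\tag{9}$$

### C.2 Two Derivative Estimates

Let $x$ move along a segment of positive vectors in $\mathcal S_{M,\Lambda}$. Write $\mathsf D f$ for the derivative of $\log f$ along the segment. Put $\xi_j=\mathsf Dx_j$ and
$$\omega=\xi_{\max}-\xi_{\min},\qquad J=[-\xi_{\max},-\xi_{\min}].$$
Since $\sum_jx_j\xi_j=0$, the interval $J$ contains $0$. Consequently, $\mathsf Df\in J$ for every inelastic $f$.

**Lemma 3.** *For admissible $g$, we have $(1-Mp)I_g\le\hat I_g\le I_g$ and $|\mathsf D\hat I_g-\mathsf DI_g|\le2M^2p\,\omega$.*

*Proof.* Let $f(R)=I_g(\mathbf 1_R)\,\mathbb 1\{|R|\le K-2\}$, so that $I_g-\hat I_g=\mathbb Ef(Q_i)$. By (8), this is at most $g(\emptyset)p$. Its derivative along the segment is
$$\mathbb E\sum_{j\in Q_i}\xi_j\big(f(Q_i)-f(Q_i\setminus\{j\})\big).$$
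The sum vanishes unless $|Q_i|\le K-1$. So the derivative is at most $(K-1)g(\emptyset)p\,\omega$ in absolute value.

Now $I_g\ge g(\emptyset)/M$ and $|\mathsf DI_g|\le\omega$. Hence $r=\mathbb Ef(Q_i)/I_g$ satisfies $r\le Mp\le1/2$ and $|\dot r|\le KMp\,\omega$. Since $\hat I_g=(1-r)I_g$, both claims follow. ∎

**Lemma 4.** *Let $i\ne k$. Then $a_i/a_k\le3/2$. On $\mathcal X$, we also have*
$$\mathsf D(a_i/a_k)\ge\frac{\epsilon}{3M}\,\omega-\frac u2,\qquad\text{where }u=\omega-(\xi_i-\xi_k)\ge0.$$

*Proof.* Let $W(t)=\prod_{j\ne i,k}(1-tx_j)$, and let $\beta=\beta(x)$ be the mean of the density proportional to $W$ on $[0,1]$. Since $a_i=K\int_0^1(1-tx_k)W(t)\,dt$,
$$\frac{a_i}{a_k}=\frac{1-x_k\beta}{1-x_i\beta}.\tag{10}$$

*Size of $\beta$.* Let $N=|Q\setminus\{i,k\}|$, whose mean $\nu$ lies in $[\Lambda-2,\Lambda]$. The function $W(t)e^{\nu t}$ is nonincreasing. So $\beta$ is at most the mean of an exponential variable of rate $\nu$, which gives $\beta\le1/3$. The first claim now follows from (10).

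Next, $W(t)=\mathbb E(1-t)^N$. Chebyshev's association inequality and Jensen's inequality give
$$\beta=\frac{\mathbb E\,[(N+1)(N+2)]^{-1}}{\mathbb E\,(N+1)^{-1}}\ge\mathbb E\frac1{N+2}\ge\frac1{\Lambda+2}.$$
On $\mathcal X$ we have $x_j\ge\epsilon\Lambda/(2M)$. Therefore
$$\theta_j:=\frac{x_j\beta}{1-x_j\beta}\in\Big[\frac\epsilon{3M},\frac12\Big].$$

*Inelasticity of $\beta$.* For $j\ne i,k$, the derivative $\partial_j\beta$ is the covariance of $t$ with the decreasing function $-t/(1-tx_j)$. Hence it is nonpositive. Moreover, $s\beta(sx)$ is the mean of the density proportional to $W$ on $[0,s]$, which is nondecreasing in $s$. Differentiating at $s=1$ gives $-\sum_jx_j\partial_j\beta\le\beta$. Thus $\beta$ is inelastic, and $\lambda:=\mathsf D\beta\in J$.

*Conclusion.* Differentiating (10) gives
$$\begin{aligned}\mathsf D(a_i/a_k)&=\theta_i(\xi_i+\lambda)-\theta_k(\xi_k+\lambda)\\&=\theta_i(\xi_{\max}+\lambda)+\theta_k(-\lambda-\xi_{\min})-\theta_i(\xi_{\max}-\xi_i)-\theta_k(\xi_k-\xi_{\min}).\end{aligned}$$
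All four brackets in the last line are nonnegative. The first two sum to $\omega$, and the last two sum to $u$. The bounds on $\theta_i$ and $\theta_k$ finish the proof. ∎

### C.3 Invariance and Contraction

Lemmas 3 and 4 give $\hat a_i/\hat a_k\le2$. For any $q\in[\epsilon,1]^M$, the vector $y_i=x_i\sqrt{q_i/\pi_i}$ is proportional to $\sqrt{x_iq_i/\hat a_i}$. By Lemma 1, every positive $x\in\mathcal S_{M,\Lambda}$ therefore satisfies
$$d(C_\Lambda(y),\mathbf 1)\le\tfrac12d(x,\mathbf 1)+\tfrac12\log(2/\epsilon).\tag{11}$$
So both $U$ and the update of Algorithm 1 preserve $\mathcal X$. Every positive fixed point of $U$ also lies in $\mathcal X$.

Since $g_i(R)\le(1-\kappa)v_i\mathbb 1\{|R|<K\}$, we have $I_{g_i}\le(1-\kappa)v_ia_i$. Thus the summand $\kappa v_ia_i$ makes up at least a $\kappa$ fraction of $b_i$. Both $a_i$ and $I_{g_i}$ are inelastic, so
$$\mathsf Db_i=\kappa\,\mathsf Da_i+(1-\kappa)\tau_i\quad\text{for some }\tau_i\in J.$$
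Let $\tilde Y_i=\sqrt{x_ib_i}/a_i$. On $\mathcal X$, Lemma 4 yields
$$\begin{aligned}\mathsf D(\tilde Y_i/\tilde Y_k)&=\frac{\omega-u}2+\frac{1-\kappa}2(\tau_i-\tau_k)-\Big(1-\frac\kappa2\Big)\mathsf D(a_i/a_k)\\&\le\Big(1-\frac\kappa2\Big)\Big(1-\frac\epsilon{3M}\Big)\omega\le\Big(1-\frac\kappa2-\frac\epsilon{4M}\Big)\omega.\end{aligned}$$
By (9) and Lemma 3, replacing $\tilde Y$ by $Y$ costs at most $6M^2p\,\omega=\epsilon\omega/(12M)$. Hence
$$\mathsf D(Y_i/Y_k)\le(1-\gamma)\,\omega.$$

The set $\mathcal X$ is convex. On the segment $(1-s)x+sx'$, we have $\xi_j=(r_j-1)/(1-s+sr_j)$, where $r_j=x_j'/x_j$. This is increasing in $r_j$, so the same two indices attain $\xi_{\max}$ and $\xi_{\min}$ throughout. Therefore $\int_0^1\omega\,ds=d(x,x')$.

Integrating gives $d(Y(x),Y(x'))\le(1-\gamma)d(x,x')$. Since $U=C_\Lambda(Y)$, Lemma 1 proves (a).

### C.4 Self-Consistency

By Banach's theorem and (11), $U$ has exactly one positive fixed point. The equation $U(x)=x$ holds precisely when there is $c>0$ such that $\pi_i=c\phi_i$ whenever $x_i<1$, and $\pi_i\le c\phi_i$ whenever $x_i=1$.

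Now
$$\pi_i=\mathbb E\big[\mathbb 1\{i\in Q\}K/|Q|\ \big|\ |Q|\ge K\big]\le\bar\pi,$$
with equality exactly when $x_i=1$. The fixed-point condition is therefore equivalent to $\pi_i=\min\{\bar\pi,c\phi_i\}$ for all $i$. Jensen's inequality gives $\bar\pi\ge KZ/\Lambda\ge K/(\Lambda+1)$. This proves (b).

### C.5 Reward

Work at $x=x^*$. The lottery does not depend on $\kappa$, so take $\kappa=0$.

In a random ordering, the expected marginal contribution of $i$ is nonincreasing in its position. Hence
$$b_i(\mathbf 1_R)\ge\min\Big\{1,\frac K{|R|+1}\Big\}\,I_{\Delta_i}(\mathbf 1_R).$$
Both factors are nonincreasing in $R$, so they are positively correlated at $R=Q_i$ by Harris's inequality. The first factor has mean at least $\hat a_i$. Thus $b_i\ge\hat a_iI_{\Delta_i}(x)$. Jensen's inequality also gives $a_i\ge K/(\Lambda+1)$.

With $\rho=1-Mp$, formula (9) and Lemma 3 now give
$$\phi_i\ge\rho\,I_{\Delta_i}(x)\ge\rho\,\partial_iF(x),\qquad\pi_i^*\ge\frac{\rho Kx_i}{\Lambda+1}.$$
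So the first term of (5) satisfies
$$F(x)=\sum_ix_iI_{\Delta_i}(x)\le\frac{\Lambda+1}{\rho^2K}\,\mathbb E\,V(S).$$
The sum in (5) is at most $\|y\|_2\|\pi^*\|_2/(\rho c)$, and (1) gives $\mathbb E\,V(S)\ge\|\pi^*\|_2^2/c$. Since $\rho^{-2}\le1+1/M$, part (c) follows. ∎

## Appendix D. Proof of Theorem 4

**Estimation error.** By (11), every $x^m$ lies in $\mathcal X$. On $\mathcal X$, any two exposures differ by a factor of at most $4/\epsilon$, so $\pi_i\ge\epsilon K/(4M)$.

Condition on the history before phase $m$. The number $N_i$ of teams containing $i$ is binomial with parameters $n_m$ and $\pi_i$. Given which rounds these are, the credits of $i$ are independent, lie in $[-1,1]$, and have mean $\phi_i(x^m)$. Clipping does not increase the error and keeps it below $1$. For $0<s\le1$, Hoeffding's inequality gives
$$\Pr(|\hat\phi_i-\phi_i|>s)\le2\,\mathbb Ee^{-N_is^2/2}\le2e^{-n_m\pi_is^2/4}.$$
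Taking a union bound and integrating over $s$, we obtain
$$\frac1\epsilon\,\mathbb E\|\hat\phi-\phi(x^m)\|_\infty\le\frac\sigma{\sqrt{n_m}},\qquad\sigma:=C\epsilon^{-3/2}\sqrt{\frac{M\log M}K},$$
for an absolute constant $C$.

**Tracking the fixed point.** Let $e_m=\mathbb E\,d(x^m,x^*)$. By Lemma 1,
$$d(x^{m+1},U(x^m))\le\tfrac12d(\hat\phi,\phi(x^m))\le\|\hat\phi-\phi(x^m)\|_\infty/\epsilon.$$
Theorem 3(a) then gives
$$e_{m+1}\le(1-\gamma)e_m+\sigma(1+\gamma)^{-m/2}.$$
For $C$ large enough, $e_0\le\log(2/\epsilon)\le\sigma$. Since $1-\gamma/2\le(1+\gamma)^{-1/2}$, induction yields
$$e_m\le\frac{2\sigma}\gamma(1+\gamma)^{-m/2}.$$

**Summing the regret.** By (9) and Lemma 3, $\mathsf D(\pi_i/\pi_k)\le3\omega$. Since $\sum_i\pi_i$ is constant, this implies $|\mathsf D\pi_i|\le3\omega$. Integrating along a segment gives $\|\pi(x)-\pi^*\|_1\le3K\,d(x,x^*)$.

A prefix of size $r$ has marginals $(r/K)\pi(x^m)$. Each query in phase $m$ therefore has expected loss at most $3Ke_m$. The phase contains at most $2K(1+\gamma)^m$ queries. If query $T$ falls in phase $\bar m$, then
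$$\mathrm{FR}_T\le\frac{12K^2\sigma}\gamma\sum_{m\le\bar m}(1+\gamma)^{m/2}=O\Big(\frac{K^2\sigma}{\gamma^2}(1+\gamma)^{\bar m/2}\Big).$$
The completed phases use at most $T$ queries, so $(1+\gamma)^{\bar m}\le1+\gamma T/K$. For $T\ge K/\gamma$, the bound becomes $O(\sigma(K/\gamma)^{3/2}\sqrt T)$, as claimed. For smaller $T$, the trivial bound $2KT\le2K\sqrt{KT/\gamma}$ suffices.

**Lower bound.** Take two additive games with Bernoulli rewards. In the first, every arm has weight $1/(2K)$. In the second, one weight is raised by $\delta=c_0/\sqrt T$. Constants in this paragraph may depend on $M$, $K$, and $\Lambda$.

In an additive game, the merits equal the weights under every policy. Since $M\ge\Lambda+2$, the cap does not bind when $c_0$ is small. The two targets are therefore $\Omega(\delta)$ apart in $\ell_1$.

Each query contributes $O(\delta^2)$ to the KL divergence between the two interaction histories. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. By the triangle inequality, the expected losses in the two games then sum to $\Omega(\delta)$ at every query. One of the games thus has regret $\Omega(T\delta)=\Omega(\sqrt T)$. ∎

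## Appendix E. Two Examples

Both examples use independent selection. We omit the scaling of $V$ into $[0,1]$.

**A reward gap.** Let $K\ge2$ and $M=K^3$. There are $K^2$ *clones* and $K$ *specialists*, and the remaining arms are null. A team earns one unit for each specialist, plus one unit if it contains a clone.

In a uniformly random ordered team, a clone has on average at most $1/2$ of a clone ahead of it. Its $K$-Shapley value is therefore at least $1/2$. The $K$-Shapley policy selects each specialist with probability at most $2/K$, and so earns at most $3$.

Under the self-consistent policy, a clone with exposure $x$ has merit $(1-(1-x)^{K^2})/(K^2x)\le1/(K^2x)$. Hence the clones' total exposure is at most $K\sqrt c$. Each specialist has exposure $\min\{1,c\}$. The budget forces $\sqrt c+c\ge1$, so $c>1/3$ and the policy earns at least $K/3$. This is a separation on one family of games, and we do not claim that the self-consistent policy earns more on every game.

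**Complementary arms.** Let $M=6$, $K=3$, and
$$V(S)=\frac{|S|}{16}+\mathbb 1\{\{1,2,3\}\subseteq S\}+\mathbb 1\{\{4,5,6\}\subseteq S\}.$$
This function is monotone and transitive, but not submodular. If the arms of a triple have exposure $x$, each has merit $1/16+x^2/3$. Exposures $3/4$ and $1/4$ on the two triples give merits $1/4$ and $1/12$. This unequal policy is self-consistent, and so is the uniform one.
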